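\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage{mathrsfs}
\usepackage{enumerate}
\newcommand{\PP}{\mathscr{P}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\head}[1]{\par\vspace{12pt}\noindent{\bf #1}.}

\title{Continuous Expected Utility Functions for Probabilities without Compact Support}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We characterize the weak orders that have a continuous, possibly unbounded, expected utility function on a convex set of regular Borel probabilities on a Hausdorff space. The set must contain the simple probabilities, but supports need not be compact. If the set is closed under conditioning, then independence, Hosoya's sequential continuity, and Borel measurability of the contour sets are necessary and sufficient. If it also contains all compact-support probabilities, then continuity is needed only on simple probabilities, provided that the contour sets are $G_\delta$. Without these two assumptions on the set, we give a characterization that uses empirical distributions. In each case, the integrability of the utility function is derived from the axioms.
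\end{abstract}

\section{Introduction}
The expected utility theorem of von Neumann and Morgenstern (1944) concerns simple probabilities on a set $X$, and says nothing about the continuity of the utility function $u$. Grandmont (1972) obtained a continuous $u$ from the weak* closedness of the preference, but this assumption also makes $u$ bounded. Hosoya (2023) replaced closedness with a weaker condition, called sequential continuity. He proved that, together with independence, it characterizes the existence of a continuous $u$ in two cases: simple probabilities on a Hausdorff space, and compact-support probabilities on a separable metric space.

These two cases exclude the normal, lognormal and exponential distributions. Hosoya regarded the restriction to compact supports as unavoidable, because an unbounded $u$ need not be integrable. The known results that admit such distributions use further structure, such as a growth function, a dominance axiom, or an axiom on truncated probabilities.

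We remove the restriction without using any of these. Let $X$ be a Hausdorff space, and consider a convex set of regular Borel probabilities that contains the simple ones and is closed under conditioning. We show that Hosoya's two axioms remain necessary and sufficient once the contour sets of the preference are required to be Borel sets (Theorem 1). For compact-support probabilities this requirement can be omitted, so both of his theorems are included, and his metrizability and separability assumptions are unnecessary. The main step is that, on such a set, an independent weak order with Borel contour sets cannot rank a countable mixture strictly above all of its components. This excludes St.~Petersburg lotteries and yields the representation.

If the set also contains all compact-support probabilities, then Hosoya's axiom can be replaced. It suffices that the contour sets are $G_\delta$ and that the preference is continuous, on simple probabilities only, in weights and in sure prizes (Theorem 2). For sets that are not closed under conditioning, both characterizations can fail, and we give a third one in terms of empirical distributions (Theorem 3).

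Section 2 collects definitions and three preparatory lemmas. Section 3 proves the theorems and gives counterexamples to several weakenings of them. Section 4 relates the results and the methods to earlier work.

\section{Preliminaries}
Throughout, $X$ is a nonempty Hausdorff space and $\NN=\{1,2,\dots\}$. Let $\PP_X$ be the set of Borel probability measures on $X$ that are {\bf regular}, that is, inner regular with respect to compact sets. The {\bf support} of $P\in\PP_X$ is the set of points all of whose open neighborhoods have positive probability. It is the least closed set of probability one. We write $\PP_s$, $\PP_c$ and $\PP_Y$ for the sets of $P\in\PP_X$ whose support is finite, compact, and included in $Y$, respectively. Elements of $\PP_s$ are called {\bf simple}, and $\delta_x$ is the Dirac measure at $x$. For a nonzero finite measure $\mu$, put $\bar\mu=\mu/\mu(X)$, and let $\mu|_B$ be the measure $\mu(\cdot\cap B)$.

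The {\bf weak* topology} on $\PP_X$ is the coarsest one that makes $P\mapsto E_P[f]$ continuous for every bounded continuous $f:X\to\RR$. Subsets of $\PP_X$ carry the relative topology. For a compact $L\subset X$, we also use the {\bf $L$-topology} on $\PP_L$, defined in the same way by the continuous functions on $L$. It is at least as fine as the weak* topology, and it is compact and Hausdorff by the Riesz and Banach--Alaoglu theorems.

A {\bf domain} is a convex set $\PP$ with $\PP_s\subset\PP\subset\PP_X$. It is {\bf closed under conditioning} if $P(\cdot|B)\in\PP$ whenever $P\in\PP$, $B$ is a Borel set and $P(B)>0$. Examples are $\PP_s$, $\PP_c$, $\PP_X$, and, for any family of nonnegative Borel functions, the set of $P$ under which all of them are integrable.

Let $\succsim$ be a {\bf weak order} (a complete and transitive relation) on a domain $\PP$, with strict part $\succ$ and symmetric part $\sim$. A function $u:X\to\RR$ is an {\bf NM utility function} of $\succsim$ if it is integrable under (the completion of) every $P\in\PP$ and
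\[P\succsim Q\Leftrightarrow E_P[u]\ge E_Q[u]\qquad(P,Q\in\PP).\]
The {\bf contour sets} of $\succsim$ are the sets $\{P\in\PP\mid P\succsim Q\}$ and $\{P\in\PP\mid Q\succsim P\}$, where $Q\in\PP$. We use five properties of $\succsim$. The first three are taken from Hosoya (2023).
\begin{itemize}
\item It is {\bf independent} if $P\succ Q$ implies $(1-t)P+tR\succ(1-t)Q+tR$ for all $R\in\PP$ and $t\in[0,1[$.
\item It is {\bf mixture continuous} if, whenever $P\succ Q\succ R$, the sets $\{t\in[0,1]\mid(1-t)P+tR\succsim Q\}$ and $\{t\in[0,1]\mid Q\succsim(1-t)P+tR\}$ are closed.
\item It is {\bf sequentially continuous} if there are closed sets $X_n$ such that $X_n\subset\operatorname{int}X_{n+1}$, $\bigcup_nX_n=X$, and the restriction $\succsim_{X_n}$ of $\succsim$ to $\PP\cap\PP_{X_n}$ is closed in $(\PP\cap\PP_{X_n})^2$.\footnote{The proofs are unaffected if closedness is understood in $\PP^2$, or with respect to the bounded continuous functions on $X_n$.}
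\item It is {\bf simply continuous} if its restriction to $\PP_s$ is mixture continuous and, for each $S\in\PP_s$, the sets $\{x\mid\delta_x\succsim S\}$ and $\{x\mid S\succsim\delta_x\}$ are closed in $X$.
\item It is {\bf measurable} if all its contour sets are Borel subsets of $\PP$.
\end{itemize}
Each property is preserved when the order is reversed, which justifies the appeals to symmetry below.

We use the von Neumann--Morgenstern theorem in the following form: an independent and mixture continuous weak order on $\PP_s$ has an NM utility function, which is unique up to a positive affine transformation (Kreps, 1988, Theorem 5.15). We also use an immediate consequence of transitivity.
\begin{quote}
$(*)$ Suppose that $u$ is an NM utility function of the restriction of $\succsim$ to a domain $\PP'\subset\PP$. If each $P\in\PP$ has finite expected utility and is indifferent to an element of $\PP'$ with the same expected utility, then $u$ is an NM utility function of $\succsim$.
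\end{quote}
Note that if $E_P[u]$ is finite, then it lies between two values of $u$, and so equals $E_S[u]$ for some simple $S$.

The first lemma mostly adapts arguments of Hosoya (2023).

\head{Lemma 1} Let $\succsim$ be a weak order on a domain $\PP$.
\begin{enumerate}[1)]
\item If $\succsim$ has a continuous NM utility function, then it is independent and sequentially continuous, and its contour sets are $G_\delta$ in $\PP$.
\item If $\succsim$ is sequentially continuous, then it is simply continuous.
\item If $\succsim$ is independent and simply continuous, then its restriction to $\PP_s$ has a continuous NM utility function.
\end{enumerate}

\noindent{\bf Proof}. 1) Independence is clear. Put $X_n=\{|u|\le n\}$ and $u_n=\max\{-n,\min\{u,n\}\}$. The set $\PP_{X_n}$ is closed, being the zero set of $P\mapsto E_P[|u_{n+1}-u_n|]$. On this set $E_P[u]=E_P[u_n]$, so $\succsim_{X_n}$ is closed. By dominated convergence, $E_P[u_n]\to E_P[u]$ for all $P\in\PP$. Hence, for $c\in\RR$,
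\[\{P\in\PP\mid E_P[u]>c\}=\bigcup_{j,k\in\NN}\ \bigcap_{n\ge k}\{P\in\PP\mid E_P[u_n]\ge c+1/j\}\]
is $F_\sigma$. The same holds for $-u$, and thus the contour sets are $G_\delta$.

2) The interiors of the $X_n$ increase and cover $X$, so each compact set lies in $X_n$ for all large $n$. Mixture continuity on $\PP_s$ follows from the continuity of $t\mapsto(1-t)P+tR$. Since $x\mapsto\delta_x$ is continuous, the sets $\{x\mid\delta_x\succsim S\}$ and $\{x\mid S\succsim\delta_x\}$ have closed intersections with $X_n$ for all large $n$. They are therefore closed.

3) Let $u$ be an NM utility function on $\PP_s$, and fix $x\in X$ and $\varepsilon>0$. Unless $x$ maximizes $u$, there is a simple $S$ with $u(x)<E_S[u]<u(x)+\varepsilon$. Then $\{y\mid S\succ\delta_y\}$ is an open neighborhood of $x$ on which $u<u(x)+\varepsilon$. Thus $u$ is upper semi-continuous, and by symmetry it is continuous. $\blacksquare$

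\head{Lemma 2} Let $u:X\to\RR$ be continuous, and let $R\in\PP_c$ have support $L$. Put $a=E_R[u]$ and $H=\{Q\in\PP_L\mid E_Q[u]=a\}$. Then each of the sets
\[H\cap\PP_s,\qquad\{Q\in H\mid Q\le cR\mbox{ for some }c>0\}\]
is dense in $H$ in the $L$-topology.

\head{Proof} Let $D$ be either $\PP_L\cap\PP_s$ or $\{Q\in\PP_L\mid Q\le cR\mbox{ for some }c>0\}$. Take $Q\in\PP_L$, finitely many continuous functions on $L$, and $\varepsilon>0$. Cover $L$ by nonempty relatively open sets $V_1,\dots,V_m$ on which these functions oscillate by less than $\varepsilon$. Choose $x_i\in V_i$ and a Borel partition of $L$ into sets $B_i\subset V_i$. The integrals of the given functions under $\sum_iQ(B_i)\delta_{x_i}$ and under $\sum_iQ(B_i)R(\cdot|V_i)$ are within $\varepsilon$ of those under $Q$. Hence $D$ is dense in $\PP_L$.

If $u$ is constant on $L$, then $H=\PP_L$ and we are done. Otherwise $\min_Lu<a<\max_Lu$, because $L$ is the support of $R$. So there are $Q^-,Q^+\in D$ with $E_{Q^-}[u]<a<E_{Q^+}[u]$. Let a net $(Q_\nu)$ in $D$ converge to $Q\in H$. Mixing $Q_\nu$ with $Q^-$ or $Q^+$, we make its expected utility equal to $a$, and the weight needed tends to zero. As $D$ is convex, this gives a net in $D\cap H$ that converges to $Q$. $\blacksquare$

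\vspace{12pt}
We identify the family of subsets of $\NN$ with the Cantor space $2^{\NN}$. A {\bf cylinder} is a set obtained by prescribing the first $k\ge1$ coordinates. Two standard facts will be used: a nonmeager Borel subset of $2^{\NN}$ is comeager in some cylinder, and a Borel map from $2^{\NN}$ to $[-\infty,\infty]$ has a continuous restriction to some comeager set (Kechris, 1995, 8.26 and 8.38). The next lemma is also known; see Talagrand (1980).

\head{Lemma 3} If $G\subset2^{\NN}$ is comeager, then there are a partition $\NN=N_0\cup N_1$ and sets $B_i\subset\NN\setminus N_i$ such that $A\cup B_i\in G$ whenever $A\subset N_i$ $(i=0,1)$.

\head{Proof} Let $G\supset\bigcap_jG_j$, where the $G_j$ are decreasing, open and dense. We construct consecutive finite intervals $I_j$ and sets $F_j\subset I_j$ such that $A\cap I_j=F_j$ implies $A\in G_j$. Suppose that the earlier intervals cover $\{1,\dots,l\}$. Run through the $2^l$ binary words of length $l$. At each step, lengthen a common suffix so that the current word followed by the suffix determines a cylinder inside $G_j$. The final suffix defines $I_j$ and $F_j$. Now let $N_i$ be the union of the $I_j$ with $j\equiv i\pmod2$, and let $B_i$ be the union of the $F_j$ with $j\not\equiv i\pmod2$. If $A\subset N_i$, then $A\cup B_i$ belongs to infinitely many $G_j$, and hence to all of them. $\blacksquare$

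\section{Main Results}
We begin with the extension of Hosoya's theorems.

\head{Theorem 1} Let $X$ be a Hausdorff space, $\PP$ a domain that is closed under conditioning, and $\succsim$ a weak order on $\PP$. Then $\succsim$ has a continuous NM utility function if and only if it is independent, sequentially continuous and measurable. This function is unique up to a positive affine transformation. If $\PP\subset\PP_c$, then the same conclusions hold with both measurability and closure under conditioning omitted.

\vspace{12pt}
The proof rests on two lemmas. A {\bf decomposition} of $P\in\PP$ is a finite or countable family $(\mu_n)$ of nonzero measures with sum $P$, such that the normalization of every nonempty subsum belongs to $\PP$. Note that the first lemma assumes no Archimedean property, so the order need not have any real-valued representation.

\head{Lemma 4} Let $\succsim$ be an independent and measurable weak order on a domain $\PP$, and let $(\mu_n)$ be a decomposition of $P\in\PP$. Then there are $i,j$ such that $\bar\mu_i\succsim P\succsim\bar\mu_j$.

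\head{Proof} We may assume that the index set is $\NN$, since $\mu_1$ can be replaced by the measures $2^{-l}\mu_1$, $l\in\NN$. By symmetry, it suffices to derive a contradiction from the assumption that $P\succ\bar\mu_n$ for all $n$. For $A\subset\NN$, define the signed measure
\[z(A)=\sum_{n\in A}\mu_n(X)(P-\bar\mu_n).\]
The map $z$ is additive on disjoint sets and continuous from $2^{\NN}$ to the total variation norm. Moreover, $z(\NN)=0$, so $z(\NN\setminus A)=-z(A)$.

\vspace{6pt}
\noindent{\it Step 1: an order on a vector space.} Let $W$ be the linear span of all $z(A)$, and put
\[M=\{w\in W\mid P+w\in\PP\},\qquad O=\{w/2\mid w\in M\}.\]
The measure $P-z(A)$ is a mixture of $P$ and a normalized subsum of $(\mu_n)$. So the convex set $M$ contains $\pm z(A)$ for every $A$. Consequently, $O\subset M$, and for each $v\in W$ we have $\varepsilon v\in O$ for all small $\varepsilon>0$. By convexity, if $w\in O$ and $v\in W$, then $w+\varepsilon v\in M$ for all small $\varepsilon>0$. Define the cone
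\[\Gamma=\{\lambda(v-v')\mid\lambda>0,\ v,v'\in M,\ P+v\succ P+v'\}.\]
We claim that
\begin{equation}\label{cone}
P+w\succ P+w'\Leftrightarrow w-w'\in\Gamma\qquad(w,w'\in O).
\end{equation}
Only the implication from right to left needs proof. Let $w-w'=\lambda(v-v')$ as in the definition of $\Gamma$. For an integer $k>\lambda$ and $0\le i\le k$, put
\[t=\frac{\lambda}{k},\qquad y_i=w'+\frac ik(w-w'),\qquad r_i=y_i+\frac{t}{1-t}(y_i-v').\]
If $k$ is large, then $r_0,r_k\in M$, and so $r_i\in M$ for all $i$. For $i<k$, independence gives
\[P+y_{i+1}=(1-t)(P+r_i)+t(P+v)\succ(1-t)(P+r_i)+t(P+v')=P+y_i.\]
Transitivity now proves (\ref{cone}).

For $w,w'\in W$, write $w\trianglerighteq w'$ if $w'-w\notin\Gamma$. This relation is invariant under translations and under multiplication by positive numbers. By (\ref{cone}), for $w,w'\in O$ it is equivalent to $P+w\succsim P+w'$. Any three vectors can be scaled into $O$, so $\trianglerighteq$ is a weak order on $W$. In particular, inequalities can be added. Let $\triangleright$ be its strict part. Since $\bar\mu_n-P\in M$ and $P\succ\bar\mu_n$, we have $z(\{n\})\in\Gamma$, that is,
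\[z(\{n\})\triangleright0\qquad(n\in\NN).\]
Given $w\in W$, choose $\varepsilon\in]0,1/2]$ with $\varepsilon w\in O$. Then $\varepsilon z(A)\in O$ for all $A$, and
\begin{equation}\label{borel}
\{A\mid z(A)\trianglerighteq w\}=\{A\mid P+\varepsilon z(A)\succsim P+\varepsilon w\}.
\end{equation}
This set is Borel, because it is the preimage of a contour set under a continuous map.

\vspace{6pt}
\noindent{\it Step 2: a bound on a comeager set.} Complementation is a homeomorphism of $2^{\NN}$. The Borel set $\{A\mid z(A)\trianglerighteq0\}$ and its image under complementation cover $2^{\NN}$. Hence this set is nonmeager, and it is comeager in a cylinder that prescribes the first $k$ coordinates, for some $k\ge1$. Put $e=z(\{1,\dots,k\})$, so that $e\triangleright0$. For $F,F'\subset\{1,\dots,k\}$, we have $z(F)-z(F')\trianglerighteq-e$. Changing the first $k$ coordinates therefore shows that $z(A)\trianglerighteq-e$ on a comeager subset of each of the $2^k$ cylinders. Using complementation once more, we find that
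\[e\trianglerighteq z(A)\trianglerighteq-e\]
for all $A$ in a comeager subset of $2^{\NN}$.

\vspace{6pt}
\noindent{\it Step 3: the contradiction.} Let $W_e$ be the subspace of those $w\in W$ that satisfy $re\trianglerighteq w\trianglerighteq-re$ for some $r>0$. For $w\in W$, put
\[s(w)=\sup\{r\in\mathbb{Q}\mid w\trianglerighteq re\}\in[-\infty,\infty].\]
For rational $r,r'$ with $r<s(w)<r'$, we have $r'e\trianglerighteq w\trianglerighteq re$. It follows that $s$ is finite, monotone and additive on $W_e$, with $s(0)=0$ and $s(e)=1$. By (\ref{borel}), the function $m(A)=s(z(A))$ is Borel. Choose a comeager set $G$ such that $z(G)\subset W_e$ and the restriction of $m$ to $G$ is continuous. Take $N_i$ and $B_i$ from Lemma 3. For every $A\subset\NN$,
\[z(A)=\sum_{i=0}^1\bigl[z((A\cap N_i)\cup B_i)-z(B_i)\bigr],\]
and all arguments on the right belong to $G$. Thus $z(A)\in W_e$, and the same formula holds with $m$ in place of $z$. This shows that $m$ is continuous on all of $2^{\NN}$. Since $z(\{1,\dots,n\})\trianglerighteq e$ for $n\ge k$, we obtain
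\[0=m(\NN)=\lim_{n\to\infty}m(\{1,\dots,n\})\ge1,\]
which is absurd. $\blacksquare$

\head{Lemma 5} Let $\PP$ be a domain that is closed under conditioning, and let $\succsim$ be an independent and measurable weak order on $\PP$. If $u$ is a continuous NM utility function of the restriction of $\succsim$ to $\PP\cap\PP_c$, then $u$ is an NM utility function of $\succsim$.

\head{Proof} Let $P\in\PP\setminus\PP_c$. By regularity, there are disjoint compact sets $K_1,K_2,\dots$ of positive probability with $\sum_nP(K_n)=1$. Any finite disjoint family of compact sets of positive probability can be taken as the beginning of this sequence. Since $\PP$ is closed under conditioning, $(P|_{K_n})$ is a decomposition of $P$.

We first show that $u$ is integrable. Suppose that $E_P[u^+]=\infty$, and fix $x_0\in X$. After conditioning on $\{u>u(x_0)\}$, we may assume that $u>u(x_0)$ almost surely. Put $C_n=K_1\cup\dots\cup K_n$ and $T_n=P(\cdot|X\setminus C_n)$. By Lemma 4, there is $j>n$ such that
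\[T_n\succsim P(\cdot|K_j)\succ\delta_{x_0}.\]
Independence then gives
\[P=P|_{C_n}+(1-P(C_n))T_n\succ P|_{C_n}+(1-P(C_n))\delta_{x_0}.\]
Call the last measure $R_n$. It belongs to $\PP\cap\PP_c$, and $E_{R_n}[u]\to\infty$ by monotone convergence. On the other hand, Lemma 4 gives an $i$ with $P(\cdot|K_i)\succsim P$. So the finite number $E_{P(\cdot|K_i)}[u]$ exceeds every $E_{R_n}[u]$, a contradiction. By symmetry, $E_P[u^-]$ is finite as well.

Put $a=E_P[u]$. We next construct a decomposition $(\mu_n)$ of $P$ such that each $\bar\mu_n$ has compact support and expected utility $a$. If $u=a$ almost surely, then $(P|_{K_n})$ has this property. Otherwise we can choose $K_1\subset\{u>a\}$ and $K_2\subset\{u<a\}$. Put $d_n=\int_{K_n}(u-a)\,dP$. Then $d_1>0>d_2$ and $\sum_n|d_n|<\infty$. Choose $k\ge2$ with $\sum_{n>k}|d_n|<\min\{d_1,|d_2|\}$, and define
\[\mu_n=P|_{K_n}+\frac{d_n^-}{d_1}P|_{K_1}+\frac{d_n^+}{|d_2|}P|_{K_2}\quad(n>k),\qquad\mu_k=P-\sum_{n>k}\mu_n.\]
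By the choice of $k$, the measure $\mu_k$ is a combination of $P|_{K_1},\dots,P|_{K_k}$ with positive coefficients. Each subsum of $(\mu_n)_{n\ge k}$ is a finite nonnegative combination of restrictions of $P$, so this family is a decomposition. Moreover, $\int(u-a)\,d\mu_n=d_n+d_n^--d_n^+=0$ for $n>k$, and hence $\int(u-a)\,d\mu_k=0$.

All the $\bar\mu_n$ are indifferent to one another, and so Lemma 4 implies that $P$ is indifferent to them. The result follows from $(*)$. $\blacksquare$

\head{Proof of Theorem 1} Necessity is contained in Lemma 1, and uniqueness already holds on $\PP_s$.

Suppose that $\succsim$ is independent and sequentially continuous. By Lemma 1, its restriction to $\PP_s$ has a continuous NM utility function $u$. Let $P\in\PP\cap\PP_c$ have support $L$, and choose $n$ with $L\subset X_n$. By Lemma 2, $P$ is the limit of a net $(S_\nu)$ of simple elements of $\PP_L$ with $E_{S_\nu}[u]=E_P[u]$. Let $S$ be one of them. Then $S_\nu\sim S$ for all $\nu$, and the closedness of $\succsim_{X_n}$ gives $P\sim S$. By $(*)$, $u$ is an NM utility function on $\PP\cap\PP_c$. Neither measurability nor conditioning has been used so far, which proves the last assertion of the theorem. The general case follows from Lemma 5. $\blacksquare$

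\vspace{12pt}
Sequential continuity asks for a sequence $(X_n)$ that depends on the preference. If the domain contains $\PP_c$, then this sequence can be dispensed with by specifying the Borel class of the contour sets.

\head{Theorem 2} Let $X$ be a Hausdorff space, $\PP$ a domain that is closed under conditioning and includes $\PP_c$, and $\succsim$ a weak order on $\PP$. Then $\succsim$ has a continuous NM utility function if and only if it is independent and simply continuous, and its contour sets are $G_\delta$ in $\PP$.

\head{Proof} Necessity follows from Lemma 1. For sufficiency, let $u$ be the continuous NM utility function on $\PP_s$ given by that lemma. Take $P\in\PP_c$, put $a=E_P[u]$, and choose a simple $S$ with $E_S[u]=a$. By $(*)$ and Lemma 5, it is enough to prove $P\sim S$. By symmetry, it is enough to exclude $P\succ S$, so suppose that this relation holds.

Call a nonzero measure $\mu\le P$ {\it low} if $E_{\bar\mu}[u]=a$ and $P\succ\bar\mu$. Here $\bar\mu\in\PP_c\subset\PP$, so the comparison is defined. We choose low measures $\mu_1,\mu_2,\dots$ successively. If no low measure is dominated by $P-\sum_{i<n}\mu_i$, we stop. Otherwise, let $s_n$ be the supremum of the masses of such low measures, and let $\mu_n$ be one of them with mass at least $s_n/2$. Put $\rho=P-\sum_n\mu_n$. If the process does not stop, then $s_n\to0$. So in either case no low measure is dominated by $\rho$.

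If $\rho=0$, then $(\mu_n)$ is a decomposition of $P$ with $P\succ\bar\mu_n$ for all $n$, contrary to Lemma 4. Hence $\rho\ne0$, and $E_{\bar\rho}[u]=a$. Let $L$ be the support of $\bar\rho$, and give
\[H=\{Q\in\PP_L\mid E_Q[u]=a\}\subset\PP\]
the $L$-topology. It is a nonempty compact Hausdorff space, and the sets
\[H^+=\{Q\in H\mid Q\succsim P\},\qquad H^-=\{Q\in H\mid S\succsim Q\}\]
are disjoint $G_\delta$ subsets of it. Every simple element of $H$ is indifferent to $S$, and so belongs to $H^-$. If $Q\in H$ and $Q\le c\bar\rho$, then a positive multiple of $Q$ is dominated by $\rho$. This multiple is not low, so $Q\in H^+$. By Lemma 2, both $H^+$ and $H^-$ are dense in $H$. This contradicts the Baire category theorem. $\blacksquare$

\vspace{12pt}
Some natural domains, such as the finite mixtures of normal and Dirac measures, are not closed under conditioning. To cover them, let $\xi_1,\xi_2,\dots$ be independent draws from $P$, and put $\hat P_n=\frac1n\sum_{i=1}^n\delta_{\xi_i}$. We call $\succsim$ {\bf sample continuous} if the following holds for all $P,Q\in\PP$. If $P\succ Q$, then almost surely $\hat P_n\succ Q$ for all large $n$; and if $Q\succ P$, then almost surely $Q\succ\hat P_n$ for all large $n$.

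\head{Theorem 3} Let $X$ be a Hausdorff space, $\PP$ any domain, and $\succsim$ a weak order on $\PP$. Then $\succsim$ has a continuous NM utility function if and only if it is independent, simply continuous and sample continuous.

\head{Proof} Necessity follows from Lemma 1 and the strong law of large numbers. For sufficiency, let $u$ be a continuous NM utility function on $\PP_s$. If $P\succ Q$, then independence gives $P\succ(P+Q)/2\succ Q$. Sampling from $(P+Q)/2$, we obtain a simple $S$ with $P\succ S\succ Q$. Thus any two strictly ranked elements of $\PP$ have a simple probability strictly between them.

If $u$ is constant, then no element of $\PP$ can be strictly ranked against a simple probability, and we are done. Otherwise, take $x,y$ with $\delta_x\succ\delta_y$. For $P\in\PP$, put $R=P/2+\delta_x/4+\delta_y/4$. By independence,
\[(P+\delta_x)/2\succ R\succ(P+\delta_y)/2,\]
so there are simple $S^+,S^-$ with $S^+\succ R\succ S^-$. Let the $\xi_i$ be drawn from $R$. By sample continuity, the averages $\frac1n\sum_{i\le n}u(\xi_i)$ are almost surely bounded, and hence so is the sequence $u(\xi_n)/n$. If $E_R[|u|]$ were infinite, then $\sum_nR(\{|u|>cn\})=\infty$ for every $c\in\NN$, and the second Borel--Cantelli lemma would give a contradiction. Therefore $u$ is integrable under $R$, and thus under $P$.

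Choose a simple $S$ with $E_S[u]=E_P[u]$. If $P\succ S$, take a simple $S'$ with $P\succ S'\succ S$. Sample continuity and the strong law give $E_P[u]\ge E_{S'}[u]>E_S[u]$, which is false. By symmetry $P\sim S$, and $(*)$ applies. $\blacksquare$

\vspace{12pt}
Finally, we show that the additional hypotheses of Theorems 1 and 2 are needed.

\head{Proposition 1} In each of the following cases, there is an independent weak order on $\PP$ that has the stated properties but no NM utility function.
\begin{enumerate}[1)]
\item $X$ is any metrizable space and $\PP$ is any domain not included in $\PP_c$. The order is sequentially continuous.
\item $X=\RR$, and $\PP$ is a certain domain that includes $\PP_c$ but is not closed under conditioning. The order is sequentially continuous and has $G_\delta$ contour sets.
\item $X=[0,1]$ and $\PP=\PP_X$. The order is simply continuous and measurable.
\item $X=[0,1]$, and $\PP$ is a certain domain that is closed under conditioning but does not include $\PP_c$. The order is simply continuous and has $G_\delta$ contour sets.
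\end{enumerate}

\noindent{\bf Proof}. In each case the order is represented by an affine function $U:\PP\to\RR$ that is constant on $\PP_s$ but not on $\PP$. Such an order is independent and simply continuous. It has no NM utility function, because that function would have to be constant.

1) Let $P_0\in\PP\setminus\PP_c$. Its support contains an infinite closed discrete set, so Tietze's theorem gives a continuous $f:X\to\RR$ that is unbounded on this support. Put $X_n=\{|f|\le n\}$. The finite signed measures concentrated on some $X_n$ form a linear subspace that does not contain $P_0$. Let $U$ be a linear functional that vanishes on this subspace and has $U(P_0)=1$. Then $\succsim_{X_n}$ is total indifference, which is closed.

2) Let $\gamma$ be the standard normal distribution, and put
\[\PP=\{(1-t)Q+t\gamma\mid t\in[0,1],\ Q\in\PP_c\}.\]
The weight $t$ is determined by the measure, and we take it as $U$. Sequential continuity holds with $X_n=[-n,n]$. For a compact $J\subset[0,1]$, the set $U^{-1}(J)$ is the union of continuous images of the compact sets $J\times\PP_{X_n}$. So the complements of the contour sets are $\sigma$-compact, and hence $F_\sigma$.

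3) Let $U(P)=\sum_xP(\{x\})$. For each $n$, the largest probability of a set of at most $n$ points is upper semi-continuous in $P$, by the compactness of $[0,1]^n$ and the portmanteau theorem. As $U$ is the supremum of these functions, it is Borel.

4) Let $\PP$ consist of the probabilities that are the sum of a finitely supported measure and a measure with a bounded Lebesgue density. Define $U$ as in 3). For a compact $J$, the elements of $U^{-1}(J)$ with at most $n$ atoms and density at most $n$ form a compact set, by the weak* compactness of closed balls in $L^\infty$. We conclude as in 2). $\blacksquare$

\section{Comparison with Related Results}
The closest result is that of Hosoya (2023). His Theorem 1 is the case $\PP=\PP_s$ of our Theorem 1, and his Theorem 2 is the case where $\PP=\PP_c$ and $X$ is a separable metric space. Our results also locate the limit of his axioms. For metrizable $X$, Theorem 1 and Proposition 1 show that independence and sequential continuity alone characterize continuous expected utility on a domain $\PP$ exactly when $\PP\subset\PP_c$. On a larger domain that is closed under conditioning, however, every counterexample has a non-Borel contour set.

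Grandmont (1972) linked closed preferences to bounded continuous utility functions. Theorem 2 is the corresponding statement for continuous functions that may be unbounded: on the domains it covers, closed contour sets are replaced by $G_\delta$ contour sets and simple continuity. The topology is the same as Grandmont's and does not depend on the preference.

Dentcheva and Ruszczy\'nski (2013) and Dillenberger and Krishna (2014) obtain unbounded continuous utility functions in another way. They fix a continuous $g\ge1$, work on $\PP_g=\{P\mid E_P[g]<\infty\}$, and require continuity in a topology built from $g$. Theorems 1 and 2 apply to $\PP_g$ with the ordinary weak* topology, and the growth bound $\sup|u|/g<\infty$ is then a consequence. Indeed, if $|u(x_n)|\ge2^ng(x_n)$ for all $n$, then the normalization of $\sum_n2^{-n}g(x_n)^{-1}\delta_{x_n}$ is an element of $\PP_g$ under which $u$ is not integrable. Our theorems apply equally to domains given by many growth conditions at once, such as the distributions on $\RR$ with all moments finite. Ok and Weaver (2023) characterize Lipschitz utility functions on probabilities with finite first moment. They allow incomplete preferences, which we do not treat.

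A different line of research seeks integral representations without asking for a continuous $u$. Fishburn (1975) and Wakker (1993) allow unbounded utility, and closure under conditioning is a familiar assumption in this literature. The passage from simple to general probabilities is made there by dominance axioms and conditions on truncations. Delbaen, Drapeau and Kupper (2011) use monotonicity with respect to stochastic dominance on particular domains over a real interval; see also Spinu and Wakker (2013). These results cover discontinuous utility functions, so ours do not include them. The new point in Theorems 1 and 2 is that no axiom on dominance or on tails is imposed, and mixture continuity is not assumed on the whole domain.

The conclusion of Lemma 4 is discussed as a principle of rationality by Russell and Isaacs (2021), in connection with St.~Petersburg lotteries and countable independence. Here it is deduced from ordinary independence and measurability. Lauwers (2016) showed earlier that complete orderings of all gambles, subject to a weak independence requirement, are nonconstructive, which is close in spirit to the integrability part of Lemma 5. The category argument in Lemma 4 is modeled on the theorem of Christensen (1971) that Borel finitely additive measures on $2^{\NN}$ are countably additive. Steps 1 and 2 of our proof are needed because we start from an order, with no real-valued functional at hand.

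Finally, the exhaustion argument for Theorem 2 is an ordinal version of Choquet's proof that affine functions of the first Baire class on a compact convex set satisfy the barycentric formula. The function in part 3) of Proposition 1 is his example showing that this fails for Borel functions. Both can be found in Phelps (2001).

\section*{References}
\begin{description}
\item{[1]} Christensen, J. P. R. (1971) ``Borel Structures and a Topological Zero-One Law.'' Mathematica Scandinavica 29, pp.245-255.

\item{[2]} Delbaen, F., Drapeau, S. and Kupper, M. (2011) ``A von Neumann--Morgenstern Representation Result without Weak Continuity Assumption.'' Journal of Mathematical Economics 47, pp.401-408.

\item{[3]} Dentcheva, D. and Ruszczy\'nski, A. (2013) ``Common Mathematical Foundations of Expected Utility and Dual Utility Theories.'' SIAM Journal on Optimization 23, pp.381-405.

\item{[4]} Dillenberger, D. and Krishna, R. V. (2014) ``Expected Utility without Bounds --- A Simple Proof.'' Journal of Mathematical Economics 52, pp.143-147.

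\item{[5]} Fishburn, P. C. (1975) ``Unbounded Expected Utility.'' Annals of Statistics 3, pp.884-896.

\item{[6]} Grandmont, J-M. (1972) ``Continuity Properties of a von Neumann-Morgenstern Utility.'' Journal of Economic Theory 4, pp.45-57.

\item{[7]} Hosoya, Y. (2023) ``A Note on the Continuity of Expected Utility Functions.'' arXiv:2310.16806.

\item{[8]} Kechris, A. S. (1995) \textit{Classical Descriptive Set Theory}. Springer, New York.

\item{[9]} Kreps, D. (1988) \textit{Notes on the Theory of Choice}. Westview Press, Boulder.

\item{[10]} Lauwers, L. (2016) ``Why Decision Theory Remains Constructively Incomplete.'' Mind 125, pp.1033-1043.

\item{[11]} von Neumann, J. and Morgenstern, O. (1944) \textit{Theory of Games and Economic Behavior}. Princeton University Press, Princeton.

\item{[12]} Ok, E. A. and Weaver, N. (2023) ``Lipschitz Bernoulli Utility Functions.'' Mathematics of Operations Research 48, pp.728-747.

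\item{[13]} Phelps, R. R. (2001) \textit{Lectures on Choquet's Theorem}, 2nd ed. Springer, Berlin.

\item{[14]} Russell, J. S. and Isaacs, Y. (2021) ``Infinite Prospects.'' Philosophy and Phenomenological Research 103, pp.178-198.

\item{[15]} Spinu, V. and Wakker, P. P. (2013) ``Expected Utility without Continuity: A Comment on Delbaen et al. (2011).'' Journal of Mathematical Economics 49, pp.28-30.

\item{[16]} Talagrand, M. (1980) ``Compacts de fonctions mesurables et filtres non mesurables.'' Studia Mathematica 67, pp.13-43.

\item{[17]} Wakker, P. (1993) ``Unbounded Utility for Savage's `Foundations of Statistics,' and Other Models.'' Mathematics of Operations Research 18, pp.446-485.
\end{description}

\end{document}
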